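# A coupon-collector law for the worst-case violation of scenario programs, with application to reachability via support vector data description

Claude

*Autonomous unpublished manuscript*

*Abstract*— **Wang, Chen, Jungers and Yu over-approximate reachable sets by inflating the smallest ball around sampled data in a feature space. Their failure probability, $\Phi(\epsilon;d,N)$, is that of missing one of $d$ fixed sets of probability $\epsilon$ in $N$ draws. We ask whether the same number controls arbitrarily many sets at once. Consider a compact convex scenario program with $d$ variables and a unique solution, where $d\epsilon\le1$ and $N\ge d+1/\epsilon$. For any family of disjoint sets of probability at least $\epsilon$, we prove that the solution violates all of some member with probability at most $\Phi(\epsilon;d,N)$. The bound is attained. If the constraint is 1-Lipschitz in the scenario and every ball of radius $r$ has probability at least $\epsilon$, it follows that a sample size logarithmic in $d$ keeps the worst-case violation below $3r$. On general metric spaces and for small $\epsilon$, any smaller factor needs a sample size linear in $d$. For enclosing balls of radius $\gamma$, the factor improves to $1+3\sqrt{r/\gamma}$, and the leading constant is optimal. For Poisson sample sizes we also give an exact bound in terms of the observed number of support points, valid in any dimension.**

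## I. Introduction

Safety verification from simulations requires a set that contains every reachable state. Scenario optimization [1], [2] controls only the probability of the states left out. Turning this into containment requires a margin, and the size of the margin determines how useful the certificate is.

Suppose that every ball of radius $r$ has probability at least $\epsilon$ and that the constraint is 1-Lipschitz. A violation larger than $r$ then forces a violation probability of at least $\epsilon$. This is the argument of Kanamori and Takeda [3] and of Mohajerin Esfahani, Sutter and Lygeros [4]. With the binomial tail of [2], it needs a number of samples of order $(d+\ln(1/\beta))/\epsilon$ for $d$ variables and confidence $1-\beta$. Covering arguments [5], [6] avoid $d$ but involve the logarithm of a covering number, which grows as $r$ decreases. Wang and Jungers [7] observed that $\epsilon^{-1}\ln(d/\beta)$ samples suffice to control the optimal *value*, since only $d$ critical constraints have to be approached.

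Wang, Chen, Jungers and Yu [8] applied this observation to Support Vector Data Description (SVDD) [9]. A bound on the optimal radius locates the center only up to a square root, so their margin for a ball of radius $\gamma$ is of order $\sqrt{\gamma r}$ rather than $r$. The confidence of the critical-point argument thus appears to cost half of the convergence exponent.

We show that this loss is avoidable. The sampled solution is random and could violate the constraints anywhere. Nevertheless, the probability that it violates a whole member of a large disjoint family is at most the probability of missing one of $d$ fixed sets (Theorem 1). This determines the exact worst-case probability of a violation above $3r$, and the factor 3 is a sharp threshold (Theorem 3). For SVDD we keep the confidence of [8] with the margin $r+O(r^{3/2}\gamma^{-1/2})$ (Theorem 4).

The example in [8] has only three or four support points, which suggests using their observed number in place of $d$. Theorem 2 does so. Such a posteriori bounds are known for the violation *probability* [10], including for SVDD [11], and Calafiore [12] recently obtained their sharp form. To our knowledge, the bounds below have not appeared before. We borrow the decomposition of a sample according to its basis, and the removal of degeneracy by perturbation, from [2]. The new ingredients are a Laplace inversion that eliminates all but $d$ of the sets, a deletion coupling, and a packing ordered by distance from the true center.

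Section II formulates the problem. Section III treats general scenario programs and Section IV treats SVDD and reachability. Section V compares the margins numerically.

**Notation.** We write $[h]=\{1,\dots,h\}$, $N^{\underline j}=N!/(N-j)!$ and $x_+=\max\{x,0\}$, with $x_+^0$ the indicator of $x>0$. Closed and open balls are $\mathbb B(z,r)$ and $\mathbb B^\circ(z,r)$, and $\mu$ is the Lebesgue measure. Samples are lists and may contain repetitions. All events are assumed measurable.

## II. Preliminaries and problem statement

Let $(Z,\rho)$ be a compact metric space with a Borel probability measure $\mathbb P$. For a finite list $\omega$ in $Z$, consider

$$\min_{\theta\in\Theta}J(\theta)\quad\text{s.t.}\quad g(\theta,z)\le0,\ \ \forall z\in\omega. \tag{1}$$

Its solution is denoted by $\theta(\omega)$, and $\omega_N$ is a list of $N$ independent draws from $\mathbb P$.

**Assumption 1.** *The set $\Theta\subset\mathbb R^d$ is compact and convex. The functions $J$ and $g$ are continuous, and convex in $\theta$. Problem (1) is feasible for every finite $\omega$, and its solution for $\omega_N$ is almost surely unique.*

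**Assumption 2.** *For every $\theta$, the function $g(\theta,\cdot)$ is 1-Lipschitz. Moreover, $\mathbb P(\mathbb B^\circ(z,r))\ge\epsilon$ for every $z\in Z$.*

Other Lipschitz constants can be absorbed in $\rho$. The *worst-case violation* is

$$W_N:=\max_{z\in Z}g(\theta(\omega_N),z).$$

We say that $\theta$ *rejects* a set $A$ if $g(\theta,z)>0$ for all $z\in A$. For $d\epsilon\le1$, let

$$\Phi(\epsilon;d,N):=\sum_{i=1}^d(-1)^{i-1}\binom di(1-i\epsilon)^N\le d(1-\epsilon)^N. \tag{2}$$

This is the probability that $N$ draws miss at least one of $d$ disjoint sets of probability $\epsilon$. Our question is for which margins the probability that $W_N$ exceeds the margin is bounded by (2).

Suppose that (1) has a unique solution for every list, and let $B$ be a sublist of $\omega$. Then $J(\theta(B))\le J(\theta(\omega))$, and

$$J(\theta(B))=J(\theta(\omega))\iff\theta(B)=\theta(\omega)\iff g(\theta(B),z)\le0\ \ \forall z\in\omega. \tag{3}$$

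A *basis* of $\omega$ is an inclusion-minimal sublist satisfying (3), and $s(\omega)$ is the smallest size of a basis. For convex programs in $d$ variables, Helly's theorem shows that every basis has at most $d$ elements [1].

## III. Sets rejected by a scenario solution

### A. The coupon-collector bound

**Theorem 1.** *Suppose Assumption 1 holds, $d\epsilon\le1$ and $N\ge d+1/\epsilon$. Let $A_1,\dots,A_M$ be disjoint Borel sets of probability at least $\epsilon$. Then*

$$\mathbb P^N\{\theta(\omega_N)\text{ rejects some }A_i\}\le\Phi(\epsilon;d,N). \tag{4}$$

For $d\ge2$, the condition on $N$ holds whenever $\Phi<1/16$. Indeed, if it fails, then $N<2/\epsilon$ and $\Phi\ge(1-\epsilon)^{2/\epsilon}\ge1/16$.

The following reduction is proved in the Appendix.

**Lemma 1.** *It suffices to prove (4) when $N\ge d+M$, each $A_i$ has probability exactly $\epsilon$, every finite list has a unique solution, and a sample of any fixed size has almost surely a single basis.*

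*Proof of Theorem 1:* We work in the setting of Lemma 1. A rejected set contains no sample, so the case $M<d$ is immediate. Let $M\ge d$.

**Step 1: decomposition by the basis.** For $0\le j\le d$, let $m_j$ be the measure $\mathbb P^j/j!$ restricted to the $j$-tuples that are their own basis. For such a tuple $B$, define

$$v=\mathbb P\{z:g(\theta(B),z)>0\},\qquad w_i=\mathbb P\{z\in A_i:g(\theta(B),z)\le0\}\in[0,\epsilon].$$

Let $I=I(B)$ index the sets $A_i$ that contain a point of $B$. Call $B$ *good* if $w_i>0$ for all $i\notin I$. The solution of a good tuple rejects no $A_i$.

By (3), $B$ is the basis of a sample containing it exactly when no other sample point violates $\theta(B)$. Since the basis is unique,

$$\mathbb P^N\{\text{no }A_i\text{ is rejected}\}\ge F(1),\qquad F(x):=\sum_{j=0}^dN^{\underline j}\int_{\rm good}(x-v)_+^{N-j}\,dm_j. \tag{5}$$

**Step 2: an identity.** Take a Poisson process of intensity $\lambda\mathbb P$, with $\lambda>0$. It meets every $A_i$ with probability $(1-e^{-\lambda\epsilon})^M$. We compute this probability again by summing over the basis, using the multivariate Mecke formula [13, Ch. 4]. The points outside the basis must avoid the violation set and must meet the remaining part of each $A_i$ with $i\notin I$. These regions are disjoint, so

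$$(1-e^{-\lambda\epsilon})^M=\sum_{j=0}^d\lambda^j\int e^{-\lambda v}\prod_{i\notin I}(1-e^{-\lambda w_i})\,dm_j. \tag{6}$$

Since $|I|\le d$, we can extend $I$ to a set $D\subseteq[M]$ of exactly $d$ indices by adding the smallest missing ones. Divide (6) by $(1-e^{-\lambda\epsilon})^{M-d}$, assigning one factor to each $i\notin D$. Put

$$E_i=[0,w_i]\quad(i\in D\setminus I),\qquad E_i=\bigcup_{l\ge0}\,[l\epsilon,\ l\epsilon+w_i]\quad(i\notin D).$$

As $w_i\le\epsilon$, the intervals in the union overlap only at endpoints. By the geometric series, the factor of each index $i\notin I$ is now $\lambda\int_{E_i}e^{-\lambda t}dt$. Write $k=M-|I|$, $E=\prod_{i\notin I}E_i\subseteq\mathbb R_+^k$ and $|t|=\sum_it_i$. We obtain

$$(1-e^{-\lambda\epsilon})^d=\sum_{j=0}^d\int\lambda^{j+k}\int_Ee^{-\lambda(v+|t|)}\,dt\,dm_j. \tag{7}$$

**Step 3: inversion.** For integers $0\le a\le N$ and for $b\ge0$, the Laplace transform of $x\mapsto N^{\underline a}(x-b)_+^{N-a}$ is $N!\,\lambda^{a-N-1}e^{-\lambda b}$. Multiply (7) by $N!\,\lambda^{-N-1}$ and note that $j+k\le d+M\le N$. Tonelli's theorem and the uniqueness of Laplace transforms give, for almost every $x>0$,

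$$\sum_{l=0}^d(-1)^l\binom dl(x-l\epsilon)_+^N=\sum_{j=0}^d\int N^{\underline{j+k}}\int_E(x-v-|t|)_+^{N-j-k}\,dt\,dm_j. \tag{8}$$

If $B$ is not good, then $E$ is a null set. Otherwise, we enlarge $E$ to $\mathbb R_+^k$ and use

$$N^{\underline{j+k}}\int_{\mathbb R_+^k}(x-v-|t|)_+^{N-j-k}\,dt=N^{\underline j}(x-v)_+^{N-j}.$$

The left side of (8) is therefore at most $F(x)$ for almost every $x$. Both functions are continuous, so the inequality holds at $x=1$. There it reads $1-\Phi(\epsilon;d,N)\le F(1)$, and (5) completes the proof. □

### B. The observed number of support points

The next result needs neither convexity nor a finite dimension. It is exact when the number of samples is drawn from a Poisson distribution, which is easy to arrange in simulation.

**Theorem 2.** *Let $\Theta$, $J$ and $g$ be arbitrary, except that (1) has a unique solution for every finite list. Let $\omega$ be a Poisson process of intensity $\lambda\mathbb P$, and let $A_1,\dots,A_M$ be disjoint Borel sets of probability at least $\epsilon$. For every integer $k\ge0$,*

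$$\Pr\{s(\omega)\le k\text{ and }\theta(\omega)\text{ rejects some }A_i\}\le1-(1-e^{-\lambda\epsilon})^{k+1}. \tag{9}$$

*If $(k+2)\epsilon\le1$, equality is attained by a linear program.*

*Proof:* Let $\xi_0$ be the Poisson process outside $\bigcup_iA_i$. For $i\in[M]$, let $\xi_i$ be the Poisson process on $A_i$ conditioned to be nonempty. Let $R\subseteq[M]$ contain each $i$ with probability $1-e^{-\lambda\mathbb P(A_i)}$. Take all of these objects and choices independent. Then $\omega_R:=\xi_0\cup\bigcup_{i\in R}\xi_i$ has the law of $\omega$.

Condition on $\xi_0,\dots,\xi_M$, and call a subset $R$ *bad* if $\omega_R$ has the property in (9). If there are no bad subsets, we are done. Otherwise, choose a bad $R^*$ with the largest optimal value. Let $B^*$ be a basis of $\omega_{R^*}$ with at most $k$ points, and let $\theta(B^*)$ reject $A_{i^*}$. Let $G$ consist of $i^*$ and the indices of the sets that meet $B^*$. Then $|G|\le k+1$.

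If $R\supseteq G$, then $\omega_R$ contains $B^*$ and also a point of $A_{i^*}$, which violates $\theta(B^*)$. By (3), the optimal value of $\omega_R$ is strictly larger than that of $\omega_{R^*}$. Hence $R$ is not bad. The event $R\supseteq G$ has probability at least $(1-e^{-\lambda\epsilon})^{k+1}$, which proves (9).

For equality, use the program in the proof of Theorem 3(ii) below, with $d=k+1$ and $A_i=\{i\}$. □

### C. The worst-case violation

**Theorem 3.** *Consider programs that satisfy Assumptions 1 and 2, and let $\kappa>0$.*

*(i) If $d\epsilon\le1$ and $N\ge d+1/\epsilon$, then $\mathbb P^N\{W_N>3r\}\le\Phi(\epsilon;d,N)$.*

*(ii) If $(d+1)\epsilon\le1$, some program has $\mathbb P^N\{W_N>\kappa r\}=\Phi(\epsilon;d,N)$ for all $N$.*

*(iii) If $\kappa<3$, $d$ is even and $\epsilon\le2^{-d/2-2}$, some program has $\mathbb P^N\{W_N>\kappa r\}\ge1-16N\epsilon/d$ for all $N$.*

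*Proof:* (i) Take a maximal set of points $z_i$ at mutual distances at least $2r$. The balls $\mathbb B^\circ(z_i,r)$ are disjoint, and every $z$ lies within $2r$ of some $z_i$. If no ball is rejected, every $z$ lies within $3r$ of a point where $g(\theta(\omega_N),\cdot)\le0$. Theorem 1 gives the claim.

(ii) Let $Z=\{0,1,\dots,d\}$, with all distances between distinct points equal to $(\kappa+1)r$. Give mass $\epsilon$ to each $i\ge1$ and the rest to $0$. Minimize $\sum_i\theta_i$ over $[0,1]^d$, with $g(\theta,0)=0$ and $g(\theta,i)=(\kappa+1)r(1-\theta_i)$. Then $W_N>\kappa r$ exactly when some $i\ge1$ is not sampled.

(iii) See the Appendix. □

For every $\kappa\ge3$, the worst-case failure probability is thus exactly $\Phi$ in the common range of (i) and (ii). The same example shows that (4) is attained. For $\kappa<3$, the linear dependence on $d$ in [3], [4] cannot be removed in general.

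**Remark 1.** Suppose that $Z\subset\mathbb R^n$, with $\rho$ induced by a norm, and let $\sigma>0$. In a maximal $\sigma r$-separated set, each point has at most $(1+4/\sigma)^n$ points of the set within $2r$, itself included, by a volume comparison. Greedy coloring splits the corresponding balls of radius $r$ into at most that many disjoint families. Under the conditions of (i), Theorem 1 gives

$$\mathbb P^N\{W_N>(1+\sigma)r\}\le(1+4/\sigma)^n\,\Phi(\epsilon;d,N).$$

## IV. Data-driven reachability analysis

### A. Support vector data description

Let $S\subset\mathbb R^n$ be compact with a probability measure $\mathbb P_S$, and let $\varphi$ be a continuous map from $S$ to a Hilbert space. SVDD computes the smallest ball $\mathbb B(c,\gamma)$ containing the images of the samples. We write $(c_N,\gamma_N)$ when there are $N$ samples, and we set $\mathcal S(c,\gamma)=\{x:\|\varphi(x)-c\|\le\gamma\}$.

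**Assumption 3.** *For every $x\in S$, $\mathbb P_S\{x':\|\varphi(x')-\varphi(x)\|<r\}\ge\epsilon$.*

In [8], $\varphi:S\to\mathbb R^p$ is $L$-Lipschitz and

$$\mathbb P_S(\mathbb B(x,\tau))\ge\delta\,\mu(\mathbb B(x,\tau))\qquad\forall x\in S,\ \tau\le\bar r. \tag{10}$$

Let $\zeta(\epsilon)$ be the radius at which the right side of (10) equals $\epsilon$. If $\zeta(\epsilon)\le\bar r$, Assumption 3 holds with $r=L\zeta(\epsilon)$. Theorem 1 of [8] then gives, with confidence $1-\Phi(\epsilon;p+1,N)$, the radius

$$\gamma_N+r+\sqrt{\gamma_Nr+r^2/2}. \tag{11}$$

We replace (11) with $\Lambda(\gamma_N,r)$, where

$$\Lambda(\gamma,r):=\Big((\gamma+r)^2+4r\big(r+\sqrt{\gamma r+3r^2/2}\,\big)\Big)^{1/2}\le\gamma+r\Big(1+3\sqrt{r/\gamma}\Big). \tag{12}$$

To check the inequality for $\gamma>0$, put $t=r/\gamma$ and use $\sqrt{a^2+b}\le a+b/(2a)$ together with $\sqrt t+\sqrt{1+3t/2}\le\frac32(1+t)$. In particular, $\Lambda$ is smaller than (11) whenever $r\le\gamma_N/3$.

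**Lemma 2.** *Let $K$ be a compact subset of a Hilbert space and let $r>0$. There are finitely many disjoint balls $\mathbb B^\circ(y_i,r)$, with $y_i\in K$, having the following property. If $\mathbb B(c,\gamma)$ is the smallest ball around a nonempty finite subset of $K$ and meets every $\mathbb B^\circ(y_i,r)$, then $K\subseteq\mathbb B(c,\Lambda(\gamma,r))$.*

*Proof:* We use a standard fact. If $\mathbb B(c_0,\gamma_0)$ is the smallest ball around a compact set $K_0$, then

$$\max_{y\in K_0}\|y-c\|^2\ge\gamma_0^2+\|c-c_0\|^2\qquad\forall c. \tag{13}$$

Indeed, the left side is minimal at $c_0$ and remains convex in $c$ after subtracting $\|c-c_0\|^2$.

Let $\mathbb B(c^*,\gamma^*)$ be the smallest ball around $K$. Choose $y_i$ as a point farthest from $c^*$ in the compact set $K\setminus\bigcup_{l<i}\mathbb B^\circ(y_l,2r)$, and continue until this set is empty. The process terminates by compactness, and the balls $\mathbb B^\circ(y_i,r)$ are disjoint.

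Given $y\in K$, take the first $i$ with $\|y-y_i\|<2r$. The point $y$ was available at step $i$, so $\|y-c^*\|\le\|y_i-c^*\|$. With $\Delta=\|c-c^*\|$, we get

$$\|y-c\|^2-\|y_i-c\|^2=\|y-c^*\|^2-\|y_i-c^*\|^2-2\langle y-y_i,\,c-c^*\rangle\le4r\Delta.$$

By hypothesis, $\|y_i-c\|\le\gamma+r$. Hence $Q:=\max_{y\in K}\|y-c\|^2$ satisfies

$$Q\le(\gamma+r)^2+4r\Delta. \tag{14}$$

Applying (13) to $K$ and then to the finite subset gives $Q\ge\gamma^{*2}+\Delta^2\ge\gamma^2+2\Delta^2$. Together with (14), this yields $(\Delta-r)^2\le\gamma r+3r^2/2$. Substituting this bound on $\Delta$ into (14) gives $Q\le\Lambda(\gamma,r)^2$. □

**Theorem 4.** *Suppose Assumption 3 holds.*

*(i) If $\varphi$ takes values in $\mathbb R^p$, $(p+1)\epsilon\le1$ and $N\ge p+1+1/\epsilon$, then with probability at least $1-\Phi(\epsilon;p+1,N)$,*

$$S\subseteq\mathcal S\big(c_N,\Lambda(\gamma_N,r)\big).$$

*(ii) In any Hilbert space, let the sample size be Poisson with mean $\lambda$, and let $s$ be the least number of samples that determine the ball. For every $k\ge0$,*

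$$\Pr\{s\le k\text{ and }S\not\subseteq\mathcal S(c,\Lambda(\gamma,r))\}\le1-(1-e^{-\lambda\epsilon})^{k+1}.$$

*An empty sample counts as a failure with $s=0$.*

*Proof:* Take $Z=K=\varphi(S)$ with the image measure, $\theta=(c,\gamma)$, $J=\gamma$ and $g(\theta,y)=\|y-c\|-\gamma$. The sets $K\cap\mathbb B^\circ(y_i,r)$ of Lemma 2 are deterministic and disjoint, and each has probability at least $\epsilon$. The inclusion holds unless one of them is rejected.

For (i), apply Theorem 1 with $\Theta=\operatorname{conv}K\times[0,\operatorname{diam}K]$ and $d=p+1$. For (ii), add an empty ball to the decisions, with $J=-1$ and $g\equiv1$, and apply Theorem 2. □

Under (10), the choice $\epsilon=\ln((p+1)/\beta)/N$ gives confidence $1-\beta$ and a margin of order $N^{-1/n}$, whereas (11) has order $N^{-1/(2n)}$.

Part (ii) can be used after seeing the data. Let $r_k$ satisfy Assumption 3 for $\epsilon_k=\lambda^{-1}\ln\big((k+1)^2(k+2)/\beta\big)$, with $r_k=\infty$ if no radius does. A union bound over $k$ gives $S\subseteq\mathcal S(c,\Lambda(\gamma,r_s))$ with probability at least $1-\beta$. This covers kernel SVDD, where $p=\infty$.

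The leading term of the margin cannot be reduced, even under the assumptions of [8]. The proof is in the Appendix.

**Proposition 1.** *For all $n,p\ge1$ and $\kappa<1$, there exist $S\subset\mathbb R^n$, a measure $\mathbb P_S$ satisfying (10), and a 1-Lipschitz $\varphi:S\to\mathbb R^p$ such that, whenever $r=\zeta(\epsilon)\le\bar r$ and $N\ge1$,*

$$\mathbb P_S^N\{S\not\subseteq\mathcal S(c_N,\gamma_N+\kappa r)\}\ge\Phi(\epsilon;p+1,N).$$

**Remark 2.** Under Assumption 3, some remainder in (12) is necessary. Let $\varphi$ be the identity on $\mathbb R^3$, $r=5/2$ and $\epsilon\le1/4$. Give mass $\epsilon/2$ to each of the four points $(\pm1,\pm1,\pm1)$ with coordinate product $1$, and the rest to the origin. Add the six points $\pm3e_j$ to $S$ with zero mass. Each of them is at distance $\sqrt6<r$ from two vertices, so Assumption 3 holds.

If exactly the two vertices with first coordinate $1$ are unsampled, the ball is $\mathbb B(-e_1,\sqrt2)$. It misses $3e_1$ by $4-\sqrt2>r$. There are six such disjoint events, with total probability asymptotic to $6(1-\epsilon)^N$ as $N\to\infty$. This exceeds $\Phi(\epsilon;4,N)\sim4(1-\epsilon)^N$.

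### B. Reachable sets

Consider $\mathbf x(t+1)=f(\mathbf x(t),\mathbf u(t))$, with $\mathbf x(0)\in X_0$ and $\mathbf u(t)\in U$, where $X_0$ and $U$ are compact. Let $\mathcal R_t$ be the reachable set at time $t$, and put $\mathcal R_{0:T}=\bigcup_{t\le T}\mathcal R_t$. Suppose that, on $\mathcal R_{0:T}\times U$,

$$\|f(x,u)-f(x',u')\|\le L_x\|x-x'\|+L_u\|u-u'\|,$$

and that $\varphi:\mathcal R_{0:T}\to\mathbb R^p$ is $L$-Lipschitz, with $L,L_x,L_u>0$.

Initial states and inputs are sampled independently. Suppose that open balls of radius $\zeta_x$ centered in $X_0$, and of radius $\zeta_u$ centered in $U$, have probability at least $\epsilon$. Define

$$r_t=L\Big(L_x^t\zeta_x+\sum_{l=0}^{t-1}L_x^lL_u\zeta_u\Big).$$

**Corollary 1.** *Let $\epsilon_T=\epsilon^{T+1}\le1/(p+1)$, and sample $N\ge p+1+1/\epsilon_T$ trajectories. Each of the following statements holds with probability at least $1-\Phi(\epsilon_T;p+1,N)$.*

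*(i) $\mathcal R_T\subseteq\mathcal S(c_N,\Lambda(\gamma_N,r_T))$, where the ball is fitted to the final states.*

*(ii) $\mathcal R_{0:T}\subseteq\mathcal S(c_N,\gamma_N+3\max_{t\le T}r_t)$, where the ball is fitted to all sampled states.*

*Proof:* Fix a trajectory. With probability at least $\epsilon_T$, a sampled trajectory has its initial state within $\zeta_x$, and all its $T$ inputs within $\zeta_u$, of those of the fixed one. By induction, the two feature vectors at time $t$ are then less than $r_t$ apart. Theorem 4(i) gives (i).

For (ii), let $Z$ be the set of feature trajectories $z=(y_0,\dots,y_T)$, with $\rho(z,z')=\max_t\|y_t-y_t'\|$. Apply Theorem 3(i) to $g((c,\gamma),z)=\max_t\|y_t-c\|-\gamma$. □

## V. Numerical illustration

We evaluate the formulas for the uniform distribution on the unit disc, where $\zeta(\epsilon)=2\sqrt\epsilon$ is admissible. We take $L=1$, $\gamma_N=1$, $N=10^6$ and confidence $0.99$. The first and last rows use $\epsilon=\ln(100(p+1))/N$. The covering row uses a $\sigma$-net with at most $(1+2/\sigma)^2$ points, optimized over $\sigma$. No simulation is involved.

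| Margin added to $\gamma_N$ | $p=21$ | $p=230$ |
|---|---|---|
| Critical points (11), from [8] | 0.080 | 0.086 |
| Binomial tail [2]–[4] | 0.012 | 0.033 |
| Covering | 0.0097 | 0.0097 |
| Theorem 4(i) | 0.0064 | 0.0074 |

The gain over the binomial bound grows with $p$, and the gain over covering grows slowly with $N$. At $N=10^4$ and $p=21$, covering and Theorem 4(i) give about the same margin.

## VI. Conclusions

The coupon-collector probability attached to $d$ critical points also bounds the probability that a convex scenario solution rejects any member of a disjoint family. For Lipschitz constraints, this gives the exact worst-case probability of a violation above $3r$, and the factor 3 is sharp on general metric spaces. For SVDD, the same confidence is achieved with a margin that is optimal to first order in $r/\gamma$. We have not determined the optimal order of the remainder in (12), nor an exact version of Theorem 2 for a fixed sample size.

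## Appendix

### Proof of Lemma 1

Disjointness gives $M\le1/\epsilon$, so $N\ge d+M$. By inner regularity, each $A_i$ contains a compact set of probability at least any given $\epsilon'<\epsilon$. Shrinking the sets enlarges the event in (4), and $\Phi$ is continuous in $\epsilon$. We may therefore assume that the $A_i$ are compact.

Attach an independent uniform label $t\in[0,1]$ to each sample. For $\eta>0$, consider the program with objective $J(\theta)+\eta\|\theta\|^2$ and constraints $g(\theta,z)\le\eta t$. It has a unique solution $\theta_\eta$ for every finite list. The sets $A_i'=A_i\times[0,\epsilon/\mathbb P(A_i)]$ have probability exactly $\epsilon$.

The point $\theta(\omega_N)$ is feasible for the perturbed program. Every limit point of $\theta_\eta$ as $\eta\to0$ is therefore optimal for the original program, and so $\theta_\eta\to\theta(\omega_N)$ almost surely. If $\theta(\omega_N)$ rejects the compact set $A_i$, then $\theta_\eta$ rejects $A_i'$ for all small $\eta$, by uniform continuity of $g$. By Fatou's lemma, it suffices to prove (4) for each perturbed program.

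It remains to show that the perturbed basis is almost surely unique. Let $V_B$ be the optimal value for a sublist $B$. If $B\ne B'$ are bases of the same list and $i\in B\setminus B'$, then

$$V_{B\setminus i}<V_B=V_{B'}. \tag{15}$$

Fix all data except the label $t_i$. The two outer quantities in (15) do not depend on it. Whenever $V_B>V_{B\setminus i}$, increasing $t_i$ strictly decreases $V_B$. To see this, move the solution for $B$ slightly towards the solution for $B\setminus i$. This preserves the other constraints, satisfies the relaxed $i$th constraint, and lowers the convex objective. Thus (15) holds for at most one value of $t_i$. There are finitely many triples $(B,B',i)$, which proves the claim. □

### Proof of Theorem 3(iii)

Write $d=2h$, and call a subset of $[h]$ *large* if it has at least $h/2$ elements.

**The space.** The points of $Z$ are:

- $x_i$, for $i\in[h]$;
- $a_{I,j}$, for large $I$ and $j\in[h]$;
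- $y_{I,K}$, for large $I$ and large $K$;
- one further point $o$.

Join $x_i$ to $a_{I,j}$ when $i\in I$, and join $a_{I,j}$ to $y_{I,K}$ when $j\in K$. Fix $r'\in(\kappa r/3,r)$, and let $\rho$ be $r'$ times the graph distance truncated at 3.

Each $x_i$ and each $a_{I,j}$ has mass $2\epsilon/h$, and the $y_{I,K}$ have mass zero. The point $o$ has the remaining mass, which is at least $1-2^{h+1}\epsilon\ge1/2$. The neighbors of any point other than $o$ have total mass at least $\epsilon$. Thus every open ball of radius $r$ has probability at least $\epsilon$.

**The program.** Let $\Theta=[0,1]^{2h}$, with $\theta=(u,w)$ and $J=-(h+1)\sum_iu_i-\sum_jw_j$. For a vertex $q=(\mathbf 1_I,\mathbf 1_K)$, let

$$O_q=\{x_i:i\in I\}\cup\{a_{I,j}:j\in K\}\cup\{y_{I,K'}:K'\text{ large}\},$$

where the last two sets are empty if $I$ is not large. Define

$$g(\theta,z)=\min\Big\{\sum_q\alpha_q\,\rho(z,Z\setminus O_q):\ \alpha\ge0,\ \sum_q\alpha_q=1,\ \sum_q\alpha_qq=\theta\Big\}.$$

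This function is polyhedral and convex in $\theta$, and 1-Lipschitz in $z$. We have $g(\theta,z)\le0$ exactly when $\theta$ is a convex combination of vertices $q$ with $z\notin O_q$. In particular, $\theta=0$ is always feasible.

**The solution.** Almost surely no $y_{I,K}$ is sampled. Let $I$ index the unsampled $x_i$. Let $K$ index the unsampled $a_{I,j}$, with $K=[h]$ if $I$ is not large. Then $q=(\mathbf 1_I,\mathbf 1_K)$ is feasible.

Let $(u,w)$ be any feasible point, and put $\Delta=\|u-\mathbf 1_I\|_1$, which is an affine function on the cube. The sampled $x_i$ force $u_i=0$ for $i\notin I$. For $j\notin K$, every vertex $q'$ with $a_{I,j}\notin O_{q'}$ satisfies $w_j\le\Delta$, and hence so does $(u,w)$. Therefore

$$J(u,w)-J(q)=(h+1)\Delta+\sum_{j\in K}(1-w_j)-\sum_{j\notin K}w_j\ge\Delta+\sum_{j\in K}(1-w_j).$$

The right side vanishes only at $q$, so $q$ is the unique solution.

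**The violation.** If $I$ and $K$ are large, every point within graph distance 2 of $y_{I,K}$ belongs to $O_q$. Hence $W_N\ge3r'>\kappa r$.

The expected number of samples among the $x_i$ is $2N\epsilon$. By Markov's inequality, $I$ fails to be large with probability at most $4N\epsilon/h$. Now condition on the samples among the $x_i$, which determine $I$. If $I$ is large, each remaining sample falls among the $a_{I,j}$ with probability $2\epsilon/(1-2\epsilon)$. The expected number of remaining samples is $N(1-2\epsilon)$. So $K$ also fails to be large with probability at most $4N\epsilon/h$. The sum of the two bounds is $16N\epsilon/d$. □

### Proof of Proposition 1

Let $v_0,\dots,v_p$ be the unit vertices of a regular simplex centered at the origin of $\mathbb R^p$. For large $H$, let $S$ be a union of balls $S_i=\mathbb B(x_i,2)$ at mutual distances at least $2H$. Set $\varphi(x)=(H-\|x-x_i\|)v_i$ on $S_i$. This map is 1-Lipschitz.

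Use the density $\delta$ on each $\mathbb B(x_i,1)$ and $2^n\delta$ on the rest of $S$, with $\delta$ fixed by normalization. Then (10) holds with $\bar r=1/2$. Indeed, a ball of radius $\tau\le1/2$ centered in $S$ either lies in $S$ or contains a ball of radius $\tau/2$ in the region of higher density.

The balls $\mathbb B(x_i,r)$ have probability exactly $\epsilon$, so one of them is unsampled with probability $\Phi(\epsilon;p+1,N)$. Suppose that this happens for the index $i$. The sampled features, divided by $H$, are within Hausdorff distance $2/H$ of a nonempty set of vertices. The smallest enclosing ball depends continuously on the set, so the following estimates are uniform over samples as $H\to\infty$.

**Case I:** Some $S_l$ contains no sample. The smallest ball around a proper subset of the vertices excludes the other vertices. Hence $\varphi(x_l)$ lies outside the sampled ball by a distance of order $H$.

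**Case II:** Every $S_l$ contains a sample. Then $c_N=o(H)$. The center is a convex combination of the sampled features on the sphere, and the origin is interior to the simplex. So $S_i$ contributes a feature $y=(H-t)v_i$ on the sphere, and $t\ge r$. By convexity of the norm,

$$\|\varphi(x_i)-c_N\|\ge\gamma_N+t\Big\langle v_i,\frac{y-c_N}{\|y-c_N\|}\Big\rangle\ge\gamma_N+(1-o(1))\,r.$$

In both cases, the required margin exceeds $\kappa r$ once $H$ is large enough. □
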